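# Undamped Second-Order Adjoint-to-Control Recovery: Global Linear Convergence for Constrained Portfolio Choice and a Sharp $\log^2 d$ Law for Linear-Concave Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjoint-to-control recovery replaces a reference control by the pointwise maximizer of Peng's generalized Hamiltonian. We freeze the reference control process and evaluate its adjoints at the state that the new control actually reaches. In two concave models with controlled diffusion, the resulting iteration converges globally and linearly, with no damping or penalty.

The first model is portfolio and consumption choice in a Brownian market, with convex portfolio constraints, proportional consumption bounds, and a positive bequest weight. For a smooth utility with relative risk aversion in $[\gamma_-,\gamma_+]\subset(1,\infty)$, each step removes a fraction of the optimality gap that depends only on $\gamma_-$ and $\gamma_+$. Any $\gamma_->0$ is allowed in bounded models, with a rate that also depends on the bounds. The integrated Hamiltonian gain bounds the reference loss from both sides. Numerical errors enter only through the local Hamiltonian gap along the deployed path.

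The second model has $d$ controlled states, linear dynamics with state-independent diffusion, and a smooth, strongly concave objective. The objective is quadratic or the control set is bounded. For fixed conditioning, horizon, and smoothness bounds, the worst-case number of steps needed to halve the loss is $\Theta(\log^2 d)$, whatever the dimensions of the action and the noise.

## 1 Introduction

The continuous-time portfolio problem of Merton (1971) loses its explicit solution once returns are predictable, positions are constrained, or preferences are not homothetic. Convex duality characterizes the optimum (Cvitanić and Karatzas, 1992), and simulation can produce a feasible policy. It remains to improve that policy reliably and to decide how far it is from optimal.

Jeon et al. (2026) address the first task by adjoint-to-control recovery. They freeze the latent outputs of a reference policy, estimate the first- and second-order adjoints of Peng (1990), and solve a local quadratic program (QP). Their experiments show large improvements. Their theorem, however, gives the recovered policy the same order of error as the reference. It also assumes quadratic growth, which they show to fail for adapted controls in the Merton model, and a stability condition at common deployment states. They caution that their Hamiltonian gain is not a direct estimate of expected-utility improvement. Huh et al. (2026) iterate a damped feedback version. They prove global convergence for constant relative risk aversion (CRRA), under alignment and stationarity hypotheses on the iterates.

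The same difficulty is familiar from the method of successive approximations (MSA). Maximizing a Hamiltonian changes the state and the adjoints, and that change can outweigh the nominal gain. Convergent variants therefore restrain the update. Kerimkulov et al. (2021) add a penalty, and Ji and Liu (2026) combine the second-order adjoint with a step-size rule. Proximal gradient methods converge linearly with small steps and suitable conditions on the data, for uncontrolled diffusion (Reisinger et al., 2023) and for linear dynamics with controlled diffusion (Davey and Zheng, 2025). These works allow nonconvex costs, which we do not. Our question is whether the full second-order step can be taken with no safeguard.

The answer depends on where the adjoints are evaluated. We keep the reference control as a fixed process and evaluate its adjoints at the deployed state. This order of computation comes from Krotov's method in deterministic control (Krotov, 1996). Related exact increment formulas for diffusions appear in Chertovskih et al. (2024), and the random fields we use go back to Peng (1992). Monotonicity then follows from the Itô–Wentzell formula. The difficulty is the rate. The martingale coefficient of the first adjoint has no pointwise bound, and it must be controlled along a moving state. We control it by estimates of Carleson type.

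There are three main results.

1. *A market-independent contraction.* For smooth utilities with relative risk aversion in a compact subset of $(1,\infty)$, recovery contracts the optimality gap by a factor that does not depend on the horizon, the market, or the constraints (Theorem 1). Lower risk aversion is covered in bounded models. Neither quadratic growth nor a Markov structure is assumed.

2. *A certificate and an error bound.* Under the same assumptions, the expected Hamiltonian gain along the recovered path is equivalent to the loss of the reference. An inexact step costs at most twice its integrated local gap, measured along its own path.

3. *The price of state dimension.* For the linear-concave problems of Assumption 2, with its bounds fixed, $O(\log^2 d)$ steps halve the loss (Theorem 2). This order is attained (Theorem 3). Two other ways of deploying the same Hamiltonian can lower the objective (Proposition 2).

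The logarithm has two precedents. One is the worst case of Gauss–Seidel iteration (Oswald, 1994). The other is the dimensional growth of matrix paraproducts (Katz, 1997; Nazarov et al., 2002; Mei, 2006). Our upper bound is a nonlinear continuous-time estimate of the second kind. Our lower bound borrows Mei's random-sign conjugation to embed an example of the first kind in a control problem. Building a dual bound from a candidate policy, as in Appendix A, is an idea of Haugh et al. (2006).

All rates count recovery steps, not the simulation cost of a step. Section 2 gives the models, Section 3 defines recovery, and Section 4 states the results. The proofs are in Appendices A–C.

## 2 Portfolio and Multi-State Problems under Constraints

### 2.1 Common Form

Let $W$ be a $d_W$-dimensional Brownian motion on $[0,T]$, $T<\infty$, with its augmented natural filtration. Write $\mathbb E_t$ for conditional expectation. Coefficients and constraint sets are progressively measurable, so they may depend on factors of any dimension. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms.

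Both models have a controlled state $S\in\mathbb R^d$, with $S_0$ deterministic, and take the form
$$
dS_t=b_t(u_t)\,dt+\sigma_t(u_t)\,dW_t,\qquad
J(u)=\mathbb E\Big[\int_0^T\ell_t(S_t,u_t)\,dt+g(S_T)\Big].\tag{2.1}
$$
A control is *admissible* if it is progressively measurable and feasible and the integrals in (2.1) exist almost surely. A *reference* is an admissible control with $J(u)>-\infty$. Its loss is
$$
\Delta(u):=\sup_{u'}J(u')-J(u).
$$

### 2.2 Portfolio and Consumption Choice

There are $n$ risky assets with return loading $v_t\in\mathbb R^{n\times d_W}$, covariance $\Sigma_t=v_tv_t^\top\succ0$, and excess return $\alpha_t=v_t\theta_t$. The interest rate is $r_t$, and $\int_0^T(|r_t|+|\theta_t|^2)\,dt<\infty$ almost surely.

The control $u=(\pi,c)$ consists of risky weights $\pi_t\in\mathcal K_t$ and a positive consumption–wealth ratio $c_t\in\mathcal C_t$. Here $\mathcal K_t$ is closed and convex, and $\mathcal C_t\subset[0,\infty)$ is a closed interval. With $C_t=c_tX_t$ and $K>0$,
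$$
\frac{dX_t}{X_t}=(r_t+\pi_t^\top\alpha_t-c_t)\,dt+\pi_t^\top v_t\,dW_t,\qquad
J(u)=\mathbb E\Big[\int_0^Te^{-\rho t}U(C_t)\,dt+Ke^{-\rho T}U(X_T)\Big].
$$
This is (2.1) for $S=\log X$. We also allow the terminal-wealth problem, in which $c$ and the running utility are deleted.

**Assumption 1 (Preferences and Market).** The utility $U$ is $C^\infty$ on $(0,\infty)$, with $U'>0$ and
$$
0<\gamma_-\le\gamma(x):=-xU''(x)/U'(x)\le\gamma_+<\infty .
$$
Each derivative of $z\mapsto\gamma(e^z)$ is bounded. In addition, one of the following holds.

(a) *Risk aversion above one.* $\gamma_->1$.

(b) *Bounded model.* For a constant $\Lambda\ge1$, we have $T,|r_t|,|\pi^\top\alpha_t|,|v_t^\top\pi|\le\Lambda$ for all $\pi\in\mathcal K_t$, and $\mathcal C_t\subset[1/\Lambda,\Lambda]$.

Case (a) includes the orthant, simplex, and proportional-cap models of Jeon et al. (2026), with their unbounded Ornstein–Uhlenbeck predictors. The bounds on the derivatives of $\gamma$ enter none of our constants.

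### 2.3 Linear-Concave Control with Several States

Let $u_t$ take values in a closed convex set $\mathcal K_t\subset\mathbb R^{d_u}$, and require $\mathbb E\int_0^T|u_t|^2dt<\infty$. Set
$$
b_t(u)=B_tu,\qquad \sigma_t(u)=D_tu,\qquad \ell_t(s,u)=F_t(s)-\tfrac12u^\top N_tu,
$$
where $D_t:\mathbb R^{d_u}\to\mathbb R^{d\times d_W}$ is linear and $N_t\succeq0$. The rewards $F_t$ and $g$ may be random, so they can absorb uncontrolled terms of the dynamics. One example is the joint hedging of $d$ accounts under common position limits.

**Assumption 2 (Conditioning and Smoothness).**

(i) *Regularity.* $F_t$ and $g$ are concave and $C^\infty$, and each of their derivatives of order at least two is bounded. Their values at $0$ are integrable, and their gradients at $0$ are square integrable.

(ii) *Conditioning.* For constants $\kappa\ge1$ and $\mu\ge0$,
$$
T,\ \|B_t\|,\ \|D_t\|,\ \|N_t\|,\ \|\nabla^2F_t\|,\ \|\nabla^2g\|\le\kappa,
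$$
$$
\nabla^2g\preceq-\mu I,\qquad h^\top N_th+\mu|D_th|^2\ge|h|^2\quad(h\in\mathbb R^{d_u}).
$$

(iii) *Nonlinearity.* The Hessians of $F_t$ and $g$ are $L$-Lipschitz in operator norm, and $\operatorname{diam}\mathcal K_t\le\mathsf r\le\infty$. Either $L=0$, in which case we set $L\mathsf r=0$, or $\mathsf r<\infty$.

The diffusion may be degenerate. The choice $N=0$ is allowed, and then all curvature in the control comes from the second-order adjoint.

## 3 Frozen-Control Adjoint Fields and Recovery

### 3.1 Adjoint Fields and the Generalized Hamiltonian

Fix a reference $u$ with state $S$. If the state is displaced by $z$ and the process $u$ is kept, the displacement persists. The payoff and its continuation value are
$$
\mathcal J(z)=\int_0^T\ell_s(S_s+z,u_s)\,ds+g(S_T+z),\qquad
V(t,z)=\mathbb E_t\mathcal J(z)-\int_0^t\ell_s(S_s+z,u_s)\,ds .
$$

In both models, the rewards in $\mathcal J$ have integrable $C^k$ norms on every ball. Under Assumption 2 this is immediate. Under Assumption 1, each $z$-derivative of $U(xe^z)$ is bounded, locally in $z$, by a multiple of $xU'(x)$. That quantity is integrable along a reference. In case (a) this follows from $xU'(x)\le(\gamma_+-1)(U(\infty)-U(x))$, and in case (b) from moment bounds.

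Thus $\mathbb E_t\mathcal J$ is a martingale in each Sobolev space $H^k$ of each ball. Martingale representation in these Hilbert spaces and Sobolev embedding give
$$
dV(t,z)=-\ell_t(S_t+z,u_t)\,dt+\Psi(t,z)\cdot dW_t .\tag{3.1}
$$
Here $V$ and $\Psi$ are smooth in $z$, and the $C^k$ norms of $\Psi(t,\cdot)$ on balls are almost surely in $L^2(dt)$. Equation (3.1) may be differentiated in $z$. After a stopping time $\tau$, it may be evaluated at any $\mathcal F_\tau$-measurable point.

For fixed $z$, the triple $(\nabla V,\nabla\Psi,\nabla^2V)$ consists of Peng's adjoints $(\lambda,Z,P)$ along $S+z$. For a feasible action $u'$, put $b'=b_t(u')-b_t(u_t)$ and $\sigma'=\sigma_t(u')-\sigma_t(u_t)$. The generalized Hamiltonian, normalized to vanish at the reference action, is
$$
\mathbb H(t,z;u')=\ell_t(S_t+z,u')-\ell_t(S_t+z,u_t)+\nabla V\cdot b'+\langle\nabla\Psi,\sigma'\rangle+\tfrac12\operatorname{tr}\big(\sigma'^\top\nabla^2V\,\sigma'\big).\tag{3.2}
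$$

In the portfolio model, let $x=X_te^z$. The adjoints in the wealth coordinate are
$$
\lambda=V_z/x,\qquad Z=(\Psi_z-V_zv^\top\pi_t)/x,\qquad P=(V_{zz}-V_z)/x^2 .
$$
Up to a term free of $u'$, (3.2) then equals
$$
x(\lambda\alpha+vZ)^\top(\pi'-\pi_t)+\tfrac12x^2P\,(\pi'-\pi_t)^\top\Sigma(\pi'-\pi_t)+e^{-\rho t}U(xc')-\lambda xc' .
$$
These are the portfolio QP and the consumption block of Jeon et al. (2026), written before their shift of $Z$.

### 3.2 Recovery at the Deployed State

Let $\tilde u$ be admissible with state $\tilde S$, and put $z_t=\tilde S_t-S_t$. Define the available gain and the local gap by
$$
H^\star_t=\max_{u'}\mathbb H(t,z_t;u')\ge0,\qquad G_t=H_t^\star-\mathbb H(t,z_t;\tilde u_t)\ge0 .
$$
Their integrated versions are
$$
\mathcal H=\mathbb E\int_0^TH^\star_t\,dt,\qquad \delta=\mathbb E\int_0^TG_t\,dt .
$$

The *exact recovery* $\mathcal R(u)$ is the admissible control with $G=0$. Finding it means solving a stochastic differential equation for $z$. We use the following standard fact (Prévôt and Röckner, 2007, Theorem 3.1.1, after truncation). Suppose that, on each ball, the drift and its Lipschitz constant are bounded by an adapted process that is almost surely in $L^1(dt)$. Suppose the same for the diffusion, with $L^2(dt)$. Then a unique solution exists up to explosion.

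**Proposition 1 (Local gain and objective gain).** *For any admissible $\tilde u$, let*
$$
\mathcal V_t=V(t,z_t)-V(t,0)+\int_0^t\big[\ell_s(\tilde S_s,\tilde u_s)-\ell_s(S_s,u_s)\big]ds .
$$
*Then $\mathcal V_t-\int_0^t\mathbb H(s,z_s;\tilde u_s)\,ds$ is a continuous local martingale that starts at zero. If $\sup_t|\mathcal V_t|$ and the negative part of the integrand are integrable, then*
$$
J(\tilde u)-J(u)=\mathbb E\int_0^T\mathbb H(t,z_t;\tilde u_t)\,dt .
$$

*Proof.* Apply the Itô–Wentzell formula (Kunita, 1990, Theorem 3.3.1) to (3.1) along $dz=b'dt+\sigma'dW$. The drift of $V(t,z_t)$ is $-\ell_t(S_t+z_t,u_t)$ plus the last three terms of (3.2). This proves the first claim. Since $\mathbb E\mathcal V_T=J(\tilde u)-J(u)$, localization proves the second. $\square$

**Remark 1 (Neural references).** If $u$ is generated by a feedback actor, freezing the process means that the actor keeps reading its own simulated wealth $X$ while the investor holds $\tilde X$. This is the recovery of Jeon et al. (2026) with $X$ added to the factors. If the actor ignores wealth, the two deployments coincide.

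## 4 From Local Gain to Global Convergence

### 4.1 Does Recovery Close a Fixed Fraction of the Gap?

**Theorem 1 (Global contraction for portfolio choice).** *Suppose Assumption 1 holds. There is $\mathsf c\in(0,1)$, depending only on $(\gamma_-,\gamma_+)$ in case (a) and only on $(\gamma_-,\gamma_+,\Lambda)$ in case (b), such that the following statements hold for every reference $u$.*

**(i) Well-posedness.** *The exact recovery $\mathcal R(u)$ exists, is unique, and is a reference.*

**(ii) Certificate.** *Every admissible $\tilde u$ with $\delta<\infty$ satisfies*
$$
\mathcal H-\delta\ \le\ J(\tilde u)-J(u)\ \le\ \Delta(u)\ \le\ \frac{\mathcal H+\delta}{\mathsf c}.\tag{4.1}
$$

**(iii) Contraction.** *Every such $\tilde u$ satisfies*
$$
\Delta(\tilde u)\le(1-\mathsf c)\,\Delta(u)+2\delta .\tag{4.2}
$$
*In particular, $\Delta(\mathcal R^k(u))\le(1-\mathsf c)^k\Delta(u)$.*

*Proof.* See Appendix A. $\square$

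The algorithm does not use $\mathsf c$, $\gamma_\pm$, or $\Lambda$. If every step has $\delta\le\bar\delta$, then (4.2) bounds the limiting loss by $2\bar\delta/\mathsf c$.

**Remark 2 (Estimated adjoints).** Write the portfolio block as $\mathbf g^\top\pi-\frac12\pi^\top Q\pi$, and let $\tilde\pi$ solve the QP with estimates $(\hat{\mathbf g},\hat Q)$. Its optimality condition bounds the portfolio part of $G_t$ by $\frac12e^\top Q^{-1}e$, where $e=\hat{\mathbf g}-\mathbf g-(\hat Q-Q)\tilde\pi$. Estimation error therefore enters (4.2) quadratically. It is measured against the adjoints of the reference, at states that the deployed policy visits.

### 4.2 How Does the State Dimension Enter?

**Theorem 2 (Global contraction with $d$ controlled states).** *Suppose Assumption 2 holds. Then statements (i)–(iii) of Theorem 1 hold with*
$$
\mathsf c=\frac{\mathsf c_0(\kappa)}{\log^2(2+d+L\mathsf r)},
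$$
*where $\mathsf c_0(\kappa)>0$ depends only on $\kappa$. The exact iterates converge geometrically in $L^2(dt\otimes d\mathbb P)$ to the optimal control.*

*Proof.* See Appendix B. $\square$

**Theorem 3 (The logarithm is necessary).** *For each $d\ge3$ there is a problem satisfying Assumption 2 with $\kappa=3$, $L=0$, and $d_u=d_W=1$ that has the following property. For every $k$, some reference $u$ with $\Delta(u)>0$ satisfies*
$$
\Delta(\mathcal R^k(u))\ge\Big(1-\frac{27\pi^2k}{(\log d-1)^2}\Big)\Delta(u).
$$

*Proof.* See Appendix C. $\square$

Fix $\kappa\ge3$ and consider the problems with $L\mathsf r\le d$. By Theorems 2 and 3, the worst-case number of exact steps needed to halve the loss is $\Theta(\log^2d)$ as $d\to\infty$. The numbers of actions, Brownian drivers, and exogenous factors play no role.

### 4.3 Does It Matter Where the Adjoints Are Evaluated?

**Proposition 2 (Two other deployments).** *Each of the following occurs in a quadratic problem satisfying Assumption 2.*

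(a) *The classical undamped MSA, which maximizes $\mathbb H(t,0;\cdot)$, multiplies the loss by $16/9$ at every step.*

(b) *Feedback recovery, which restarts the reference actor from the deployed state before harvesting its adjoints, strictly lowers the objective.*

*Proof.* See Appendix C. $\square$

## 5 Conclusion

In the two models studied, Peng's generalized Hamiltonian gives a globally and linearly convergent algorithm with no tuning parameter. The control process must be frozen, and its adjoints must follow the deployed state. For portfolio choice with risk aversion in a compact subset of $(1,\infty)$, the rate is bounded in terms of preferences alone. With several controlled states, the worst-case cost of dimension is a squared logarithm.

Several questions remain open. We have not optimized the constant in Theorem 1, and we do not know whether case (a) extends to $\gamma_-=1$. The proofs need coordinates in which a displacement persists, so they do not cover general wealth-dependent feasible sets. The $k$th iterate depends on the wealth processes of its predecessors. Our results therefore do not settle the convergence of the Markov feedback iteration of Huh et al. (2026) beyond CRRA utility.

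## Appendix A. Proof of Theorem 1

In this appendix, $\lesssim$ and $O(\cdot)$ hide constants with the dependence allowed for $\mathsf c$. The sign $\doteq$ denotes equality up to the differential of a local martingale. In case (b), we decrease $\gamma_-$ if necessary so that $\gamma_-<1$.

**Step 1: normalization by the reference.**

Set $C_T=X_T$, and let $\mathfrak m$ be Lebesgue measure plus a unit mass at $T$. Define
$$
w_t=e^{-\rho t}C_tU'(C_t)\quad(t<T),\qquad w_T=Ke^{-\rho T}X_TU'(X_T),\qquad f_t(z)=\frac{U(C_te^z)-U(C_t)}{C_tU'(C_t)} .
$$
Without consumption, set $w_t=0$ for $t<T$ and omit all terms below that involve $c$, $q$, or $y$. We have
$$
V(t,z)-V(t,0)=\mathbb E_t\int_{[t,T]}w_sf_s(z)\,\mathfrak m(ds).
$$
Also $f_t(0)=0$, $f_t'(0)=1$, and $1-f_t''/f_t'\in[\gamma_-,\gamma_+]$. Integration gives
$$
f_t(\log x)\le U_-(x):=\frac{x^{1-\gamma_-}-1}{1-\gamma_-}.\tag{A.1}
$$

The process $M_t=V_z(t,0)$ is continuous and strictly positive, and $\bar M_t=M_t+\int_0^tw_s\,ds$ is a martingale. Put $\eta=\Psi_z(\cdot,0)/M$ and $d\widetilde W=dW-\eta\,dt$. Since $dM=-w\,dt+M\eta\cdot dW$,
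$$
d\Phi=\Phi^0dt+\Phi^1\cdot d\widetilde W\quad\Longrightarrow\quad d(M\Phi)\doteq(M\Phi^0-w\Phi)\,dt .\tag{A.2}
$$

For a feasible action $u'=(\pi',c')$, write
$$
h'=v^\top(\pi'-\pi),\qquad q'=c'/c,\qquad a'=h'\cdot(\theta-v^\top\pi+\eta)-(c'-c).
$$
We use the same notation with tildes and hats. If $u'$ is an admissible control, then $z'=\log(X'/X)$ satisfies
$$
dz'=(a'-\tfrac12|h'|^2)\,dt+h'\cdot d\widetilde W .
$$
Define the fields
$$
m=\frac{V_z}{M},\qquad \chi=\frac{\Psi_z-V_z\eta}{M},\qquad R=1-\frac{V_{zz}}{V_z}\in[\gamma_-,\gamma_+].
$$
Then $m(t,0)=1$, $\chi(t,0)=0$, and
$$
\mathbb H(t,z;u')=M\big[ma'+\chi\cdot h'-\tfrac12mR|h'|^2\big]+w\big[f_t(z+\log q')-f_t(z)\big].\tag{A.3}
$$

For $|z|\le1$, both $m$ and $f_t'$ are bounded above and away from zero, and $|m_z|,|f_t''|\lesssim1$. At fixed $z$, equation (3.1) gives
$$
dm_z=\frac wM(m_z-f_t'')\,dt+\chi_z\cdot d\widetilde W .
$$
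By (A.2), $d(Mm_z^2)\doteq[M|\chi_z|^2+w(m_z-f_t'')^2-w(f_t'')^2]\,dt$. Localization now yields, for every stopping time $\tau$,
$$
\mathbb E_\tau\int_\tau^TM_t|\chi_z(t,z)|^2dt\lesssim M_\tau,\qquad|z|\le1.\tag{A.4}
$$

**Step 2: existence and the lower bound on the gain.**

The portfolio maximizer $\hat h(t,z)$ is the Euclidean projection of $(\theta-v^\top\pi+\Psi_z/V_z)/R$ onto $v^\top(\mathcal K_t-\pi_t)$. This is a closed convex set containing zero. So on bounded sets of $z$, both $\hat h$ and its Lipschitz constant are almost surely in $L^2(dt)$.

The consumption maximizer $\hat c(t,z)$ is obtained by clipping to $\mathcal C_t$ the solution $c^\circ$ of
$$
e^{-\rho t}X_te^zU'(X_te^zc^\circ)=V_z(t,z).
$$
Differentiation gives $|\partial_z\log c^\circ|\le\gamma_+/\gamma_-$. In case (b), $\hat c$ is bounded. In case (a), $xU'(x)$ is decreasing, so $\hat c(t,0)\le c_t+w_t/M_t$. The equation for $z$ therefore has a unique solution up to explosion.

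In case (b) the coefficients are bounded, so there is no explosion. Moment bounds also make $\sup_t|\mathcal V_t|$ integrable for every admissible $\tilde u$. Proposition 1 gives $J(\tilde u)-J(u)=\mathcal H-\delta$ whenever $\delta<\infty$.

In case (a), $f_t(z)\le\min\{z,(\gamma_--1)^{-1}\}$. Hence, for any admissible $\tilde u$,
$$
\frac{\bar M_t}{\gamma_--1}-\mathcal V_t\ge0,\qquad
\mathcal V_t\le M_tz_t+\frac1{\gamma_--1}\int_0^tw_s\,ds .\tag{A.5}
$$
Consider the exact solution before explosion. Its running utility is locally integrable, because $U$ is bounded above and $\mathbb H\ge0$ bounds it below. Its wealth times $e^{-\int r\,dt}\,\mathcal E(-\int\theta\cdot dW)$ is a positive local supermartingale, so $z$ is pathwise bounded above. The first process in (A.5) is a nonnegative local supermartingale, so $\mathcal V$ is pathwise bounded below. Since $\min_tM_t>0$, the second inequality in (A.5) bounds $z$ below. Thus there is no explosion.

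For any $\tilde u$ with $\delta<\infty$, apply Fatou's lemma to the first process in (A.5) along a localizing sequence. This gives $J(\tilde u)-J(u)\ge\mathcal H-\delta$.

This proves (i) and the first inequality in (4.1). Since $\sup J<\infty$, we also have $\mathcal A:=\mathcal H+\delta<\infty$. It remains to prove
$$
\Delta(u)\lesssim\mathcal A.\tag{A.6}
$$
Indeed, (A.6) completes (4.1), and then $\Delta(\tilde u)\le\Delta(u)-\mathcal A+2\delta$ gives (4.2).

**Step 3: pointwise consequences of maximality.**

Let $z$ be the displacement of $\tilde u$. Put
$$
\tau_\varrho=\inf\{t:|z_t|\ge\varrho\}\wedge T,\qquad A_t=H_t^\star+G_t .
$$
We work on $[0,\tau_1]$ and evaluate all fields at $(t,z_t)$. Let $\hat u$ be the maximizer there. Define
$$
\phi(q)=f_t(z_t+\log q)-f_t(z_t),\qquad \mathsf B(q)=\phi(\hat q)+\phi'(\hat q)(q-\hat q)-\phi(q)\ge0 .
$$
The function $\phi$ has relative risk aversion in $[\gamma_-,\gamma_+]$, with $\phi(1)=0$ and $\phi'(1)=f_t'(z_t)$.

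The affine function $\mathsf s(u')=-\nabla_u\mathbb H(\hat u)\cdot(u'-\hat u)$ is nonnegative on the feasible set. By (A.3),
$$
H^\star-\mathbb H(u')=\mathsf s(u')+\tfrac12MmR\,|h'-\hat h|^2+w\,\mathsf B(q').
$$
Taking $u'=u_t$ and $u'=\tilde u_t$ gives
$$
\mathsf s(u_t)\le H^\star,\qquad M(|\hat h|^2+|\tilde h|^2)\lesssim A,\qquad w\big(\mathsf B(1)+\mathsf B(\tilde q)\big)\le A.\tag{A.7}
$$

To bound the drift of $z$, let
$$
j(q)=2\phi\big(\tfrac{1+q}2\big)-\phi(q)=\mathsf B(1)+\mathsf B(q)-2\mathsf B\big(\tfrac{1+q}2\big).
$$
On $[\frac12,2]$ we have $j(q)\gtrsim(q-1)^2\gtrsim\phi(q)^2$. For $q\ge2$ we have $j'\ge((4/3)^{\gamma_-}-1)\phi'$. For $q\le\frac12$ we have $-j'\ge(1-(2/3)^{\gamma_-})\phi'$. Hence $|\phi|\lesssim\sqrt j+j$ everywhere, and (A.7) gives $w|\phi(\tilde q)|\lesssim\sqrt{wA}+A$. Since $|\mathbb H(\tilde u)|\le A$, solving (A.3) for $\tilde a$ gives
$$
M|\tilde a|\lesssim A+M|\chi||\tilde h|+\sqrt{wA}.\tag{A.8}
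$$

Next define the dual variables
$$
\beta=R\hat h-\chi/m,\qquad y=\phi'(\hat q)/m .
$$
Expanding $\mathsf s(u_t)-\mathsf s(u')\le H^\star$ shows that every feasible action satisfies
$$
M(a'-\beta\cdot h')+wy(q'-1)\le H^\star/m.\tag{A.9}
$$

Let $\varpi(x)=\min\{x^2,|x|\}$, so that $\varpi(x+x')\le4\varpi(x)+4\varpi(x')$. For $q\in[\frac12,\frac32]$,
$$
\mathsf B(1)\ge\phi(q)-\phi'(\hat q)(q-1)\ge\big(\phi'(1)-\phi'(\hat q)\big)(q-1)-O\big((q-1)^2\big).
$$
Optimizing over $q$ gives $\mathsf B(1)\gtrsim\varpi(\phi'(\hat q)-\phi'(1))$. Moreover $|\phi'(1)-m|\lesssim|z|$. Therefore
$$
M|\beta|^2+w\,\varpi(y-1)\lesssim A+M|\chi|^2+wz^2 .\tag{A.10}
$$

**Step 4: the Carleson estimate.**

Let $\bar z_t=\sup_{s\le t}|z_s|$ and $p(\varrho)=\mathbb E[M_{\tau_\varrho};\tau_\varrho<T]$. Since $M$ is a supermartingale, $p$ is nonincreasing and at most $M_0$. Define
$$
I:=\int_0^12\varrho\,p(\varrho)\,d\varrho=\mathbb E\int_0^{\tau_1}M_t\,d(\bar z_t^2)<\infty .
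$$
Monotonicity gives $p(1)\le I$. Fubini's theorem and the bound $\mathbb E_\tau\int_\tau^Tw\,dt\le M_\tau$ give $\mathbb E\int_0^{\tau_1}wz^2dt\le I$.

Because $\chi(t,0)=0$, the Cauchy–Schwarz inequality gives, for $t\le\tau_1$,
$$
|\chi(t,z_t)|^2\le\bar z_t\int_{-\bar z_t}^{\bar z_t}|\chi_z(t,x)|^2dx=\int_0^1\!\!\int_{-1}^1\mathbf 1_{\{\bar z_t\ge\varrho\vee|x|\}}|\chi_z(t,x)|^2\,dx\,d\varrho .
$$
The argument of $\chi_z$ is now fixed. We may therefore apply (A.4) at the time $\tau_{\varrho\vee|x|}$, which yields
$$
\mathbb E\int_0^{\tau_1}M|\chi(t,z_t)|^2dt\lesssim\int_0^1\!\!\int_{-1}^1p(\varrho\vee|x|)\,dx\,d\varrho=2I.\tag{A.11}
$$

To bound $I$, fix $\epsilon\in(0,1)$ and put $\xi=\bar z\vee\epsilon$ and $\Phi=z^4/\xi^2$. The process $\xi$ increases only when $|z|=\xi$. Itô's formula and (A.2) give
$$
d(M\Phi)\doteq-M\,d(\xi^2)+\Big[\frac{4z^3}{\xi^2}M\big(\tilde a-\tfrac12|\tilde h|^2\big)+\frac{6z^2}{\xi^2}M|\tilde h|^2-w\Phi\Big]dt .
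$$
Here $|z|^3/\xi^2\le\sqrt\Phi\le1$. Insert (A.7) and (A.8), and use Young's inequality to absorb the term $\sqrt{w\Phi A}$ into $-w\Phi$. The bracket is then at most a constant times $A+M|\chi||\tilde h|$.

The process $M\Phi$ is nonnegative and starts at zero. Localize, take expectations, use (A.11), and let $\epsilon\downarrow0$. This gives $I\lesssim\mathcal A+\sqrt{I\mathcal A}$, and hence $I\lesssim\mathcal A$. With (A.10), we conclude that
$$
p(1)+\mathbb E\int_0^{\tau_1}\big[M|\beta|^2+w\,\varpi(y-1)\big]dt\lesssim\mathcal A.\tag{A.12}
$$

**Step 5: a deflator close to one.**

On $[0,\tau_1]$ define
$$
dY=-Y(\nu\,dt+\beta\cdot d\widetilde W),\qquad Y_0=1,\qquad M\nu=H^\star/m+w(y-1).
$$
This is well defined by (A.12). Let $\tau=\tau_1\wedge\inf\{t:|Y_t-1|\ge\frac12\}$. By (A.2),
$$
d\big(M(Y-1)^2\big)\doteq\big[-2(Y-1)YM\nu+MY^2|\beta|^2-w(Y-1)^2\big]dt .
$$
Before $\tau$ we have $2Y|Y-1||y-1|\le\frac12(Y-1)^2+O(\varpi(y-1))$. Hence (A.12) gives
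$$
\mathbb E\Big[M_\tau(Y_\tau-1)^2+\int_0^\tau w(Y-1)^2dt\Big]\lesssim\mathcal A .\tag{A.13}
$$
It follows that
$$
\mathbb E[M_\tau;\tau<T]\le p(1)+4\,\mathbb E[M_\tau(Y_\tau-1)^2]\lesssim\mathcal A.\tag{A.14}
$$

Let $u'$ be any admissible control. For $t\le\tau$, put
$$
\Xi'_t=M_tY_te^{z'_t}+\int_0^twYy\,e^{z'}q'\,ds,\qquad \Xi_t=M_tY_t+\int_0^twYy\,ds .
$$
By (A.2),
$$
d\Xi'\doteq Ye^{z'}\big[M(a'-\beta\cdot h')+wy(q'-1)-H^\star/m\big]dt .
$$
By (A.9), $\Xi'$ is a nonnegative local supermartingale, so $\mathbb E\Xi'_\tau\le M_0$.

The same formula with $u'=u$ gives $d\Xi\doteq-(YH^\star/m)\,dt$. The stopped process $\Xi$ is of class (D), because $Y\le\frac32$, $M$ is of class (D), and $wy\le2w+w\varpi(y-1)$. Therefore
$$
\mathbb E[\Xi'_\tau-\Xi_\tau]\le\mathbb E\int_0^\tau\frac{YH^\star}{m}\,dt\lesssim\mathcal A.\tag{A.15}
$$

**Step 6: comparison with an arbitrary control.**

By (A.1),
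$$
J(u')-J(u)\le\mathbb E\int_{[0,T]}w\,U_-(C'/C)\,d\mathfrak m .
$$
With $\vartheta=1-1/\gamma_-$, a direct calculation gives
$$
\sup_{x>0}\big[U_-(x)-\upsilon(x-1)\big]=\upsilon-1-\frac{\upsilon^\vartheta-1}{\vartheta}.
$$
In case (a), this is $O(\varpi(\upsilon-1))$ for all $\upsilon>0$. In case (b), the same holds when $\upsilon$ is bounded away from zero. That applies to $\upsilon=Yy$, since $\hat q\le\Lambda^2$. For $t<\tau$ we thus have
$$
U_-(e^{z'}q')\le Yy(e^{z'}q'-1)+O\big((Y-1)^2+\varpi(y-1)\big).\tag{A.16}
$$

We claim that the remaining payoff satisfies
$$
\mathbb E_\tau\int_{[\tau,T]}w\,U_-(C'/C)\,d\mathfrak m\le M_\tau\Big[Y_\tau(e^{z'_\tau}-1)+O\big((Y_\tau-1)^2+\mathbf 1_{\{\tau<T\}}\big)\Big].\tag{A.17}
$$
On $\{\tau=T\}$, this follows by taking $\upsilon=Y_T$. On $\{\tau<T\}$ in case (a), it follows from $U_-\le1/(\gamma_--1)$.

On $\{\tau<T\}$ in case (b), let $s\ge\tau$. The variables $\log(C_s/X_\tau)$ and $\log(C'_s/X'_\tau)$ have bounded conditional exponential moments of every order. Also, $\log(xU'(x))$ is Lipschitz in $\log x$. Hence $\mathbb E_\tau[w_sC'_s/C_s]\lesssim e^{z'_\tau}\mathbb E_\tau[w_s]$. By Jensen's inequality, the left side of (A.17) is at most $M_\tau U_-(\Lambda'e^{z'_\tau})$ for a constant $\Lambda'\lesssim1$. Since $U_-$ grows sublinearly and $Y_\tau\ge\frac12$, the claim follows.

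Add (A.16), integrated against $w$, to (A.17). The linear terms sum to $\Xi'_\tau-\Xi_\tau$ and are bounded by (A.15). The other terms are bounded by (A.12)–(A.14). Thus $J(u')-J(u)\lesssim\mathcal A$ for every $u'$, which is (A.6). $\square$

## Appendix B. Proof of Theorem 2

### B.1 The Martingale Adjoint along a Moving State

Write $\psi=\nabla\Psi$.

**Lemma B.1 (Logarithmic Carleson estimate).** *Suppose $\|\nabla^2\mathcal J\|\le\kappa_1$ with $\kappa_1\ge1$, and suppose $\nabla^2\mathcal J$ is $L_1$-Lipschitz. Let $dz=b'dt+\sigma'dW$ with $z_0=0$, and put*
$$
\Theta_t=\int_0^t(T|b'|^2+|\sigma'|^2)\,ds .
$$
*If $L_1>0$, assume $\Theta_T\le\mathsf r_1^2$ for a constant $\mathsf r_1>0$. If $L_1=0$, set $L_1\mathsf r_1=0$. Then, with an absolute implied constant,*
$$
\mathbb E\int_0^T|\psi(t,z_t)-\psi(t,0)|^2dt\lesssim\kappa_1^2\log^2(2+d+L_1\mathsf r_1)\,\mathbb E\Theta_T .
$$

*Proof.* We may assume $\mathbb E\Theta_T<\infty$.

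**Step 1: estimates at frozen points.**

Let $\tau$ be a stopping time, and let $x$ and $y$ be $\mathcal F_\tau$-measurable. The process $\psi(\cdot,x)$ is the martingale coefficient of $\nabla\mathcal J(x)$ after $\tau$. Apply the conditional Itô isometry, bounding each variance by the second moment:
$$
\mathbb E_\tau\int_\tau^T|\psi(t,x)-\psi(t,y)|^2dt\le\kappa_1^2|x-y|^2,\tag{B.1}
$$
$$
\mathbb E_\tau\int_\tau^T|\nabla\psi(t,0)|^2dt\le d\kappa_1^2,\qquad
\mathbb E_\tau\int_\tau^T|\nabla\psi(t,x)-\nabla\psi(t,y)|^2dt\le dL_1^2|x-y|^2,\tag{B.2}
$$
$$
\mathbb E_\tau\int_\tau^T|\psi(t,x)-\psi(t,y)-\nabla\psi(t,y)(x-y)|^2dt\le L_1^2|x-y|^4.\tag{B.3}
$$
The factor $d$ in (B.2) converts operator norms to Frobenius norms.

**Step 2: step approximations of the path.**

For $\varrho\in2^{\mathbb Z}$, let $\tau_\varrho=\inf\{t:|z_t|\ge\varrho\}\wedge T$. Outside the blocks $[\tau_\varrho,\tau_{2\varrho})$, we have $z_t=0$ or $t=T$. Let $\|\cdot\|_\varrho$ be the $L^2(dt\otimes d\mathbb P)$ norm on one block, and put
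$$
e_\varrho=\varrho^2\,\mathbb P(\tau_\varrho<T)+\mathbb E[\Theta_{\tau_{2\varrho}}-\Theta_{\tau_\varrho}].
$$
Doob's inequality gives $\sum_\varrho e_\varrho\lesssim\mathbb E\Theta_T$.

Fix a block and set $z^{-1}=0$. For $j\ge0$, let $z^j$ be the step process that starts at $z_{\tau_\varrho}$ and is reset to $z_t$ whenever its distance from $z_t$ reaches $2^{-j}\varrho$. Let $n_j$ be its number of pieces.

The expected sum of the squared increments of $z$ over these pieces is at most $2\,\mathbb E[\Theta_{\tau_{2\varrho}}-\Theta_{\tau_\varrho}]$. Every piece but the last has an increment of length $2^{-j}\varrho$. Hence
$$
4^{-j}\varrho^2\,\mathbb En_j\le2e_\varrho,\qquad|z^j-z^{j-1}|\le3\cdot2^{-j}\varrho .
$$
The pair $(z^j,z^{j-1})$ is constant on at most $n_j+n_{j-1}$ stochastic intervals, where $n_{-1}=0$. Its value is known at the left endpoint of each interval.

**Step 3: two bounds at each scale.**

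Summing (B.1) over those intervals gives
$$
\|\psi(z^j)-\psi(z^{j-1})\|_\varrho\lesssim\kappa_1\sqrt{e_\varrho}.\tag{B.4}
$$
Summing (B.2) in the same way and telescoping gives
$$
\|\nabla\psi(z^{j-1})\|_\varrho\lesssim\sqrt d\,(\kappa_1/\varrho+jL_1)\sqrt{e_\varrho}.
$$
By (B.3), the Taylor remainder between $z^{j-1}$ and $z^j$ has norm $\lesssim L_12^{-j}\varrho\sqrt{e_\varrho}$. Consequently,
$$
\|\psi(z^j)-\psi(z^{j-1})\|_\varrho\lesssim(j+1)2^{-j}\sqrt d\,(\kappa_1+L_1\varrho)\sqrt{e_\varrho}.\tag{B.5}
$$

Now $z^j\to z$, and $\psi(t,\cdot)$ is continuous. Sum the smaller of (B.4) and (B.5) over $j$. Fatou's lemma and Minkowski's inequality give
$$
\|\psi(z)-\psi(0)\|_\varrho^2\lesssim\kappa_1^2\log^2(2+d+L_1\varrho)\,e_\varrho .
$$

**Step 4: summation over blocks.**

If $L_1=0$, summing over $\varrho$ finishes the proof. Otherwise it handles the blocks with $\varrho\le\mathsf r_1$. For $\varrho>\mathsf r_1$,
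$$
e_\varrho\le2\varrho^2\,\mathbb P(\tau_\varrho<T),\qquad
\log(2+d+L_1\varrho)\lesssim\frac{\varrho}{\mathsf r_1}\log(2+d+L_1\mathsf r_1).
$$
The Burkholder–Davis–Gundy constants do not depend on the Euclidean dimension, so
$$
\mathsf r_1^{-2}\sum_\varrho\varrho^4\,\mathbb P(\tau_\varrho<T)\lesssim\mathsf r_1^{-2}\,\mathbb E\sup_t|z_t|^4\lesssim\mathsf r_1^{-2}\,\mathbb E\Theta_T^2\le\mathbb E\Theta_T .
$$
This handles the remaining blocks. $\square$

### B.2 Contraction

Implied constants now depend only on $\kappa$. Put $\kappa_1=\kappa(1+\kappa)$ and $L_1=(1+\kappa)L$. Then $-\kappa_1I\preceq\nabla^2V\preceq-\mu I$. Thus $\mathbb H(t,z;\cdot)$ is a quadratic function whose Hessian lies between $-\kappa_2I$ and $-I$, where $\kappa_2=\kappa+\kappa^2\kappa_1$. Its gradient at the reference action is
$$
p_t(z)=B_t^\top\nabla V(t,z)+D_t^*\psi(t,z)-N_tu_t .
$$

**Step 1: strong concavity of the objective.**

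Let $u'=u+h$ be admissible with displacement $z'$, and put $\beta=2\kappa^3$. Itô's formula and Young's inequality give
$$
e^{\beta T}\,\mathbb E|z'_T|^2\ge\mathbb E\int_0^Te^{\beta t}\Big(|D_th_t|^2-\frac{|h_t|^2}{2\kappa}\Big)dt .
$$
Since $\mu\le\kappa$, Assumption 2(ii) implies
$$
\mu\,\mathbb E|z_T'|^2+\mathbb E\int_0^Th^\top Nh\,dt\ge\tfrac12e^{-\beta T}\,\mathbb E\int_0^T|h|^2dt .
$$
Use the concavity of $F_t$ and the $\mu$-strong concavity of $g$, and apply Itô's formula to $\nabla V(t,0)\cdot z'_t$. With $c_1=\frac14e^{-2\kappa^4}$, we obtain
$$
J(u')-J(u)\le\mathbb E\int_0^T\big(p_t(0)\cdot h_t-c_1|h_t|^2\big)dt.\tag{B.6}
$$
The process $p(0)$ is square integrable, so $\Delta(u)<\infty$.

**Step 2: existence and gain.**

For any admissible $\tilde u$, the variable $\sup_t|\mathcal V_t|$ is integrable. This follows from $|V(t,z)-V(t,0)|\le|\nabla V(t,0)||z|+\kappa_1|z|^2$ and Doob's inequality. Hence $J(\tilde u)-J(u)=\mathcal H-\delta$ whenever $\delta<\infty$.

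By strong concavity, the maximizer satisfies $|\hat u(t,z)-u_t|\le|p_t(z)|$. It is locally Lipschitz in $z$, with a constant that is almost surely in $L^2(dt)$. The equation for $z$ therefore has a unique local solution.

Stop this solution at the time $\tau_n$ when $|z_t|+\int_0^t|\hat u-u|^2ds$ reaches $n$, and follow $u$ afterwards. Proposition 1 gives
$$
\tfrac12\,\mathbb E\int_0^{\tau_n}|\hat u-u|^2dt\le\mathbb E\int_0^{\tau_n}H^\star dt\le\Delta(u).\tag{B.7}
$$
This bound is uniform in $n$. It excludes explosion and proves admissibility.

**Step 3: the certificate.**

Let $\tilde u$ have displacement $z$. For $s\in(0,1]$, the action $u_t+sh_t$ is feasible, so
$$
H_t^\star\ge s\,p_t(z_t)\cdot h_t-\tfrac12\kappa_2s^2|h_t|^2 .
$$
Take $s=c_1/\kappa_2$ and substitute in (B.6). Young's inequality gives
$$
\Delta(u)\le\frac{\kappa_2}{c_1}\mathcal H+\frac1{2c_1}\mathbb E\int_0^T|p_t(z_t)-p_t(0)|^2dt .
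$$

Strong concavity also gives $|\tilde u_t-u_t|^2\le4(H_t^\star+G_t)$. Hence $\mathbb E\Theta_T\lesssim\mathcal H+\delta$, and $\Theta_T\lesssim\mathsf r^2$ if $\mathsf r<\infty$. The field $\nabla V$ is $\kappa_1$-Lipschitz, and Lemma B.1 controls $\psi$. Therefore
$$
\Delta(u)\lesssim\log^2(2+d+L\mathsf r)\,(\mathcal H+\delta).
$$
This proves (4.1), and (4.2) follows as in Appendix A.

By (B.7), the distances between successive exact iterates decay geometrically. Their limit is optimal because $J$ is continuous, and the optimizer is unique by strong concavity. $\square$

## Appendix C. Lower Bounds

### C.1 Gauss–Seidel Iteration as a Control Problem

Let $T=1$ and $d_u=d_W=1$. Divide $[0,1)$ into equal intervals $I_1,\dots,I_d$, and let $\varepsilon_i$ be the sign of the increment of $W$ over $I_i$. Martingale representation gives $\varepsilon_i=\int_{I_i}\varphi_t\,dW_t$ for a square-integrable process $\varphi$.

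Let $\mathbf e_i$ be the $i$th unit vector. For a symmetric matrix $A\succeq I$, consider the unconstrained problem with no running reward and
$$
dS_t=u_t\,\mathbf e_i\,dW_t\ \ \text{on }I_i,\qquad S_0=0,\qquad g(s)=-\tfrac12\sum_{i,j}A_{ij}\varepsilon_i\varepsilon_js_is_j .
$$
Assumption 2 holds with $\mu=1$, $L=0$, and any $\kappa\ge\|A\|$. The optimal value is zero.

For $x\in\mathbb R^d$, let $u^x=x_i\varphi$ on $I_i$. Then $S_T^i=x_i\varepsilon_i$ and $\Delta(u^x)=\frac12x^\top Ax$. For $t\in I_i$, independence of the signs gives
$$
\partial_iV(t,z)=-A_{ii}z_i-\mathbb E_t[\varepsilon_i]\Big((Ax)_i+\sum_{j<i}A_{ij}\varepsilon_jz_j\Big).
$$
The maximizer of the Hamiltonian is therefore
$$
\hat u(t,z)=\Big[x_i-A_{ii}^{-1}\Big((Ax)_i+\sum_{j<i}A_{ij}\varepsilon_jz_j\Big)\Big]\varphi_t.\tag{C.1}
$$
By induction over the intervals, $\mathcal R(u^x)=u^{\hat x}$, where $z_j=(\hat x_j-x_j)\varepsilon_j$ after $I_j$ and
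$$
\sum_{j\le i}A_{ij}(\hat x_j-x_j)=-(Ax)_i .
$$
Thus $\hat x=\mathsf Tx$ is one Gauss–Seidel sweep for $Ax=0$.

### C.2 Proof of Theorem 3

**Step 1: the matrix.**

Let $\mathsf L$ be strictly lower triangular, with
$$
\mathsf L_{jl}=\frac2\pi\,\frac{\sin(\pi(j-l)/2)}{j-l},\qquad j>l .
$$
Put $A=2I+\mathsf L+\mathsf L^\top$ and $\mathsf K=\frac12(\mathsf L-\mathsf L^\top)$. The Toeplitz matrix $\mathsf L+\mathsf L^\top$ has symbol $\operatorname{sign}(\cos\omega)$. Hence $I\preceq A\preceq3I$.

For the complex unit vector with entries $y_j=\mathrm i^j/\sqrt d$,
$$
|y^*\mathsf Ky|=\frac2\pi\sum_{l<d,\ l\text{ odd}}\frac{1-l/d}{l}\ge\frac{\log d-1}{\pi}.
$$
Equip $\mathbb C^d$ with the inner product $x^*Ay$ and its norm $\|\cdot\|_A$. In this inner product, the real matrix $A^{-1}\mathsf K$ is skew-adjoint. It therefore has an eigenvector $\xi$ with
$$
A^{-1}\mathsf K\xi=\mathrm i\lambda\xi,\qquad\|\xi\|_A=1,\qquad\lambda\ge\frac{\log d-1}{3\pi}.
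$$

**Step 2: a slowly decaying vector.**

We have $\mathsf T=I-(2I+\mathsf L)^{-1}A$. Since recovery never increases the loss, $\|\mathsf T\|_A\le1$. Moreover,
$$
(I-\mathsf T)^{-1}=\mathsf S+A^{-1}\mathsf K,\qquad\mathsf S=\tfrac12I+A^{-1},
$$
where $\mathsf S$ is self-adjoint and $\|\mathsf S\|_A\le\frac32$.

Let $\zeta=(I-\mathsf T)^{-1}\xi=\mathsf S\xi+\mathrm i\lambda\xi$. Its inner product with $\xi$ has imaginary part of modulus $\lambda$, so $\|\zeta\|_A\ge\lambda$. Also,
$$
\mathsf T\zeta=\zeta-\xi=\Big(1+\frac{\mathrm i}{\lambda}\Big)\zeta+\frac{\mathsf S\xi}{\mathrm i\lambda}.
$$
Applying $\mathsf T^j$ gives $\|\mathsf T^{j+1}\zeta\|_A\ge\|\mathsf T^j\zeta\|_A-3/(2\lambda)$. Hence
$$
\|\mathsf T^k\|_A\ge1-\frac{3k}{2\lambda^2},\qquad\text{and so}\qquad\|\mathsf T^k\|_A^2\ge1-\frac{3k}{\lambda^2}.
$$
The norm of the real matrix $\mathsf T^k$ is attained at a real vector $x$. The reference $u^x$ has the stated property. $\square$

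### C.3 Proof of Proposition 2

(a) In Section C.1, take $d=3$, $A=I+2\mathbf 1\mathbf 1^\top$, and $x=\mathbf 1$. Setting $z=0$ in (C.1) replaces $x$ by $x-Ax/3=-\frac43x$. The same happens at every later step, so the loss is multiplied by $16/9$ each time.

(b) Take $d=1$, $T=2$, $dS=u\,(dt+dW)$, $S_0=1$, and $g(s)=-s^2/2$, with no running reward or constraint. A linear feedback $u=k(t)s$ gives
$$
J=-\tfrac12\exp\int_0^2\big[(k(t)+1)^2-1\big]dt .
$$
Restart the feedback $k=1$ from $(t,s)$. Its open-loop adjoints are $\lambda=Z=-se^{2-t}$ and $P=-1$. The generalized Hamiltonian is maximized at $s+\lambda+Z$, so the recovered feedback is $k(t)=1-2e^{2-t}$. The exponent in $J$ rises from $6$ to $4\int_0^2(e^t-1)^2dt-2>60$. $\square$
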